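\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of Strategyproof Linear Regression\\for General Convex Losses}
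\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how agents' preferences determine the accuracy of truthful linear regression. Each agent reports a private label and evaluates their prediction error by a symmetric convex loss $\ell$. The mechanism must be strategyproof in expectation and is compared with least squares.

For every such loss of at most quadratic growth, we show that the optimal approximation ratio with $d$ coefficients is $\Theta(\min\{d,\gamma(\ell)^{-2}\})$. Here $\gamma(\ell)$ is a one-dimensional quantity: it measures how far the mean of a distribution can lie from the point that minimizes expected loss. The ratio is therefore bounded independently of the dimension if and only if no sequence of rescalings of $\ell$ converges to $x^2$. For $\ell(x)=|x|^p$ with $1<p<2$, where the best bound of \citet{huang2026} is linear in $d$, the ratio is $\Theta(\min\{d,(2-p)^{-2}\})$. For the Huber loss it is $\Theta(d)$.
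\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the people who supply labels care about the fitted values, least squares invites exaggeration. An agent whose prediction is too low can raise it by reporting a higher label. A strategyproof mechanism removes this incentive without payments, at some cost in accuracy. The \emph{price of strategyproofness} is the best worst-case ratio between the squared error of such a mechanism and that of least squares.

\citet{huang2026} showed that this price is exactly $d+1$ for deterministic mechanisms, where $d$ is the number of coefficients. They also found that for randomized mechanisms it depends on how agents evaluate risk. It falls below $2$ when agents minimize expected absolute error and remains $d+1$ when they minimize expected squared error. For the other power losses $|x|^p$, they proved an upper bound $1+dq_p$ with $1/2<q_p<1$.

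These results leave open which feature of the preferences separates a constant price from a price linear in the dimension. The mechanism for absolute loss exploits the kink at zero. An agent who is fitted exactly suffers a first-order loss from any lie, so truthfulness reduces to an inequality. A smooth loss offers no such slack: the marginal gain from a lie must vanish exactly, for every agent and at every profile. The construction for power losses achieves this through homogeneity, which general losses do not have.

\paragraph{Our results.}
We determine the price, up to a constant factor, for every symmetric convex loss of at most quadratic growth and in every dimension. Call a random variable $T$ \emph{$\ell$-centered} if $t=0$ minimizes $\E\ell(T+t)$. Define the \emph{mean gap} of $\ell$ by
\[
\gamma(\ell)=\inf_{u>0}\ \sup\Bigl\{\frac{\E T}{u}:\ T\text{ is $\ell$-centered},\ \E T^2\le u^2\Bigr\}.
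\]
Our main result (Theorem~\ref{thm:main}) is that the price $R(\ell,d)$ satisfies
\[
R(\ell,d)=\Theta\bigl(\min\{d,\ \gamma(\ell)^{-2}\}\bigr).
\]
The implied constants depend only on the constant in the growth condition. In particular, they are absolute for all losses with $\ell(x)/x^2$ nonincreasing on $x>0$. Table~\ref{tab:results} lists some consequences.

The formula has a simple reading. When the labels cannot be fitted exactly, some agents must receive residuals with nonzero mean. An agent whose residual is $\ell$-centered has no wish to shift it, and the mean gap says how much bias such an agent will accept per unit of noise. For squared loss the answer is none. For absolute loss, $\gamma^{-2}=2$, which is the limiting ratio found by \citet{huang2026}.

The upper bound (Theorem~\ref{thm:upper}) is the main work. We first sample and reweight the agents so that each retained prediction can be moved almost independently of the others. We then prescribe each agent's truthful expected loss by an explicit formula, and realize it at each profile separately by a finite lottery. This theorem also allows different agents to have different public losses, and it covers growth of any polynomial order with a corresponding gap $\gamma_q$.

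The lower bound (Theorem~\ref{thm:lower}) applies to all mechanisms. As $d\to\infty$, it tends to $\gamma(\ell)^{-2}$ with no constant-factor loss.

Finally, the gap vanishes exactly when $\ell$ looks quadratic along some sequence of scales (Lemma~\ref{lem:zero-gap}). Within the class above, this is the only way the price can be unbounded. A kink is neither necessary nor sufficient: the price is bounded for $|x|^{3/2}$ and linear in $d$ for $|x|+x^2$.

\begin{table}[t]
\centering
\caption{The price of strategyproofness in expectation with $d$ coefficients. The earlier bounds are from \citet{huang2026}. The last row is an upper bound only.\vspace{.7em}}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Individual loss & Earlier upper bound & This paper\\
\midrule
Any $\ell$ of at most quadratic growth & $d+1$ & $\Theta(\min\{d,\gamma(\ell)^{-2}\})$\\
\quad $|x|^p$, $1<p<2$ & $1+dq_p$, $q_p>1/2$ & $\Theta(\min\{d,(2-p)^{-2}\})$\\
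\quad Huber, $\log\cosh x$, $|x|+x^2$ & $d+1$ & $\Theta(d)$\\
\quad $x^2$ interpolated linearly at $\pm(1+\delta)^k$ & $d+1$ & $\Theta(\min\{d,\delta^{-2}\})$\\
Any $\ell$ of growth order $q>2$ & $d+1$ & $O(\min\{d,\gamma_q(\ell)^{-2}\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\label{sec:related}

\paragraph{Strategyproof regression and location.}
The model goes back to \citet{perote2004} and \citet{dekel2010}, and \citet{chen2018} asked how well strategyproof rules can approximate least squares. The closest work is that of \citet{huang2026}. We use their deterministic mechanism when $d\le\gamma^{-2}$, and our lower bound uses their hard design and their idea of averaging incentive constraints over translations. In one-dimensional facility location, \citet{feldman2013} treat the squared social objective, and \citet{fotakis2016} treat concave individual costs.

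\paragraph{Noise in place of payments.}
Specifying the truthful utility first and then finding outcomes that support it is standard in mechanism design \citep{rochet1987}. So is the use of wasted utility as a transfer, as in money burning \citep{hartline2008} and stochastic delegation \citep{kovac2009}. The difficulty in regression is that all predictions come from one linear model, so noise intended for one agent also reaches the others.

\paragraph{Sampling and discrepancy.}
Least squares can be approximated from few labels \citep{derezinski2017,chenprice2019}. We need a sample with an additional property: \emph{every} retained observation must have leverage close to one. Our proof combines the maximum-volume principle \citep{gu1996,goreinov2001} with a reweighting procedure similar to the one \citet{cohen2015} use to reduce leverage. We also use a consequence, due to \citet{kyng2020}, of the methods that solved the Kadison--Singer problem \citep{marcus2015}.

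\section{Model and preliminaries}
\label{sec:model}

\paragraph{Data and objective.}
The design $X\in\R^{n\times d}$ is public and has full column rank, and agent $i$ privately knows $y_i\in\R$. Let $L=\col(X)$, let $H$ be the orthogonal projector onto $L$, and let $\OPT(y)=\norm{y-Hy}^2$. A mechanism maps reports $y$ to a random prediction vector $Z(y)\in L$. It has \emph{ratio} $c\ge1$ if $\E\norm{Z(y)-y}^2\le c\,\OPT(y)$ for all $y$.

Unmarked norms are Euclidean or operator norms, and $\norm T_q=(\E|T|^q)^{1/q}$ for a random variable $T$. A subscript $S$ restricts a vector, or takes a principal submatrix. The standard basis vectors are $e_i$.

\paragraph{Individual incentives.}
A \emph{loss} is an even convex function $\ell:\R\to[0,\infty)$ that vanishes exactly at $0$. Losses are public. A mechanism is \emph{strategyproof in expectation} (SPIE) if
\[
\E\,\ell\bigl(y_i-Z_i(y)\bigr)\le\E\,\ell\bigl(y_i-Z_i(t,y_{-i})\bigr)
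\qquad\text{for all }i,\ y,\ t.
\]
Let $R(\ell,d)$ be the supremum, over all designs with $d$ coefficients, of the infimum of the ratios of SPIE mechanisms. The deterministic mechanism of \citet[Theorem~3.1]{huang2026} has ratio $d+1$, and under it no misreport reduces an agent's absolute error. Hence $R(\ell,d)\le d+1$ for every loss.

\paragraph{Growth.}
For $q\ge2$ and $K\ge1$, let $\cL_q(K)$ consist of the losses with $\ell(tx)\le Kt^q\ell(x)$ for all $x\in\R$ and $t\ge1$. \emph{At most quadratic growth} means membership in some $\cL_2(K)$. For $\ell\in\cL_q(K)$ and $u>0$ we have $\ell(x)\le K\ell(u)(1+|x/u|^q)$, so
\begin{equation}
\norm T_q\le u\quad\Longrightarrow\quad\E\ell(T)\le2K\ell(u).
\label{eq:value}
\end{equation}
We write $\partial\ell$ for the subdifferential and $\ell'$ for the right derivative. By convexity,
\begin{equation}
\ell(x)/x\le\zeta\le\ell(2x)/x\qquad\text{for }x>0,\ \zeta\in\partial\ell(x).
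\label{eq:slope}
\end{equation}
In particular, subgradients grow at most like $|x|^{q-1}$.

\paragraph{The mean gap.}
A \emph{mark} for a random variable $T$ is a random variable $\zeta$ with $\zeta\in\partial\ell(T)$ almost surely. For $\ell\in\cL_q(K)$ and $u>0$, define
\[
\cC_u=\{(\E T,\E\zeta):\ \norm T_q\le u,\ \zeta\text{ is a mark for }T\}\subset\R^2 .
\]
This set is bounded by \eqref{eq:slope}, convex because laws can be mixed, and symmetric about the origin because $\ell$ is even. Each of its points is attained by a finitely supported pair $(T,\zeta)$, since the mean of $(T,\zeta,|T|^q)$ lies in the convex hull of its range.

The one-sided derivatives of $t\mapsto\E\ell(T+t)$ are the expectations of the one-sided derivatives of $\ell$. Thus $T$ is $\ell$-centered exactly when it has a mark of mean zero. Put
\[
\gamma_q(\ell;u)=\sup\{x/u:(x,0)\in\cC_u\},\qquad
\gamma_q(\ell)=\inf_{u>0}\gamma_q(\ell;u)\in[0,1].
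\]
The mean gap of the introduction is $\gamma(\ell)=\gamma_2(\ell)$. Replacing $\ell(x)$ by $a\ell(bx)$ with $a,b>0$ changes neither $\gamma_q(\ell)$ nor membership in $\cL_q(K)$.

\section{A dimension-free mechanism}
\label{sec:upper}

Throughout this section, agent $i$ has a loss $\ell_i\in\cL_q(K)$, and $\gamma=\min_i\gamma_q(\ell_i)$ is positive. We fix the constants
\[
J=\lceil21K\rceil,\qquad\theta=\frac1J,\qquad\Lambda=4J^2,\qquad\beta=128q,\qquad
\kappa=\frac1{2^{12}qJ^4},\qquad\lambda=\gamma\sqrt\kappa .
\]
Only $\lambda$ depends on $\gamma$. We will use the inequalities
\begin{equation}
8\beta\Lambda\kappa\le1,\qquad 4J^2\sqrt\kappa\le1,\qquad 6\sqrt\kappa\le\theta .
\label{eq:constants}
\end{equation}

\subsection{Sampling agents with high leverage}
\label{sec:sample}

We want to control each agent's residual separately. This is impossible if, for example, two agents have the same features. We therefore listen only to a sample in which no agent is redundant.

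Call $(S,w,A)$ a \emph{flexible sample} if $S\subseteq[n]$, $w\in(0,\infty)^S$, and $A:\R^S\to L$ is linear, and if the following hold with $W=\diag(w)$:
\begin{align}
&Az_S=z\quad(z\in L),\qquad\norm{Ae_i}^2\le w_i\quad(i\in S),\label{eq:pilot}\\
&\min_{z\in L}\ \norm{e_i-W^{1/2}z_S}^2+\norm z^2\le\kappa\quad(i\in S).\label{eq:flexible}
\end{align}
We think of $Ay_S$ as a preliminary fit, which need not be truthful. Condition \eqref{eq:flexible} says that one weighted prediction can be moved with little effect on anything else.

\begin{lemma}[Flexible samples]
\label{lem:sample}
For every design, there is a finitely supported distribution over flexible samples such that
\[
\E\bigl[\norm{Ar_S}^2+\norm{W^{1/2}r_S}^2\bigr]\le6000\,\kappa^{-3}\norm r^2\qquad\text{for all }r\in\R^n .
\]
\end{lemma}

The proof is in Appendix~\ref{app:sample}. By minimax, it suffices to handle a random $r$ with known covariance. Maximizing a determinant then gives a set $S$ from which every omitted label can be predicted, while no retained label can be predicted from the other retained labels. The second property lets us raise weights until \eqref{eq:flexible} holds, at bounded total cost.

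\paragraph{Geometry of residuals.}
Fix a flexible sample. In the Euclidean space $\R^S\times L$, let $\cV$ be the orthogonal complement of $\{(W^{1/2}z_S,\lambda z):z\in L\}$, and let $N$ be the orthogonal projector onto $\cV$. Define
\[
v_i=N(e_i,0),\qquad\rho_i=\norm{v_i}^2,\qquad\Phi z=N(0,z),\qquad
\xi(y)=N(W^{1/2}y_S,\lambda Ay_S).
\]
The linear map $y\mapsto\xi(y)$ vanishes on $L$ and records the conflict among the reports. Raising $y_i$ by $\Delta/\sqrt{w_i}$ adds $\Delta k_i$ to it, where $k_i=v_i+\lambda\Phi Ae_i/\sqrt{w_i}$. Since $N$ is a projector and $\lambda\le1$, conditions \eqref{eq:pilot} and \eqref{eq:flexible} give
\begin{equation}
\sum_{i\in S}v_iv_i^\top+\Phi\Phi^\top=I_{\cV},\qquad\rho_i\le\kappa,\qquad\norm{k_i-v_i}\le\lambda .
\label{eq:frame}
\end{equation}

Say that $(\eps,\eps_0)\in\R^S\times L$ \emph{resolves} $\xi\in\cV$ if $\sum_i\eps_iv_i+\Phi\eps_0=\xi$. If it resolves $\xi(y)$, then $(W^{1/2}y_S-\eps,\ \lambda Ay_S-\eps_0)$ lies in the kernel of $N$. Hence
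\begin{equation}
Z=Ay_S-\eps_0/\lambda\in L\qquad\text{satisfies}\qquad\sqrt{w_i}\,(y_i-Z_i)=\eps_i\quad(i\in S).
\label{eq:output}
\end{equation}
Thus $\eps_i$ is agent $i$'s weighted residual, and $\eps_0$ measures the departure from the preliminary fit.

\paragraph{Absorbing groups.}
We use the following result of \citet[Corollary~1.8]{kyng2020}. Suppose $\sum_iv_iv_i^\top\preceq I$ and $\norm{v_i}^2\le\kappa$. Then for every $t\in[0,1]$, some subset $G$ satisfies
\[
\Bigl\lVert\sum_{i\in G}v_iv_i^\top-t\sum_iv_iv_i^\top\Bigr\rVert\le2\sqrt\kappa .
\]
Take $t=1/J$, remove that subset, and continue with $J-1$ in place of $J$. By induction, we obtain a partition of $S$ into $J$ possibly empty groups, each of whose sums is within $2J\sqrt\kappa$ of $J^{-1}\sum_iv_iv_i^\top$. By \eqref{eq:constants} and \eqref{eq:frame}, every group $G$ has
\[
M_G:=\sum_{i\in G}v_iv_i^\top+\Phi\Phi^\top\succeq\frac1{2J}I_{\cV}.
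\]
We may therefore give arbitrary residuals to the agents outside $G$ and let $G$ absorb the remaining conflict.

For $i\in G$, put $B_{ij}=\ip{v_i}{M_G^{-1}v_j}$ if $j\notin G$, and $B_{ij}=0$ if $j\in G$. This coefficient measures how much of $j$'s noise reaches $i$ when $i$ absorbs. Its squares have small row and column sums:
\begin{equation}
\sum_jB_{ij}^2\le\norm{M_G^{-1}v_i}^2\le\Lambda\rho_i,\qquad
\sum_iB_{ij}^2\le\sum_G\ip{v_j}{M_G^{-1}v_j}\le\Lambda\rho_j .
\label{eq:transfer}
\end{equation}

\subsection{Prescribing the truthful losses}
\label{sec:scales}

Next, we assign each agent a noise level $u_i$ as a function of $\xi$. It must dominate the noise received from other agents, and it must vary in a controlled way with the agent's own report. For a quadratic form $U$, write $U(\cdot,\cdot)$ for the associated symmetric bilinear form.

\begin{lemma}[Noise levels]
\label{lem:scales}
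There are positive semidefinite quadratic forms $U_i$ on $\cV$ with $U_i(k_i)\le\theta^2$ such that, for every $\xi\in\cV$, the numbers $u_i=\sqrt{U_i(\xi)}$ and $\mu_i=\ip{v_i}{\xi}$ satisfy:
\begin{enumerate}
\item[(a)] $|\mu_i|\le u_i/2$ and $|\mu_i-U_i(\xi,k_i)|\le\theta\gamma u_i/2$;
\item[(b)] $\sum_jB_{ij}^2u_j^2\le u_i^2/(64q)$;
\item[(c)] $\sum_i\rho_iu_i^2\le4\norm\xi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_i^2=\rho_i+\lambda^2\le2\kappa$ and $h_i=\mu_i/\sigma_i$, and let $P_i$ be the orthogonal projector onto $v_i^\perp$. Define the forms by the linear system
\begin{equation}
U_i(\xi)=h_i^2+\beta\,Q_i(P_i\xi),\qquad Q_i=\sum_jB_{ij}^2U_j .
\label{eq:recursion}
\end{equation}
By \eqref{eq:transfer}, the right-hand side is a contraction in the norm $\max_i\norm{U_i}$, with factor $\beta\Lambda\kappa\le1/8$. It preserves positive semidefiniteness, and $h_i^2\le\norm\xi^2$. Iterating from zero therefore gives a positive semidefinite solution with $\norm{U_i}\le2$. In particular, $\sqrt{U_i(k_i)}\le\sqrt2(\sqrt\kappa+\lambda)\le3\sqrt\kappa\le\theta$.

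For (a), note that $|h_i|\le u_i$, so $|\mu_i|\le\sigma_iu_i\le u_i/2$. Since $P_iv_i=0$, we have $U_i(\xi,v_i)=\mu_i\rho_i/\sigma_i^2$. Cauchy--Schwarz for $U_i$ now gives
\[
|\mu_i-U_i(\xi,k_i)|\le\frac{\lambda^2}{\sigma_i}|h_i|+|U_i(\xi,k_i-v_i)|
\le\lambda u_i+\sqrt2\lambda u_i\le3\gamma\sqrt\kappa\,u_i\le\frac{\theta\gamma u_i}2 .
\]

For (b) and (c), we first check that the projection in \eqref{eq:recursion} changes little:
\begin{equation}
Q_i(\xi-P_i\xi)\le2\Lambda\rho_i\norm{\xi-P_i\xi}^2=2\Lambda\mu_i^2\le4\Lambda\kappa h_i^2\le\frac{h_i^2}{2\beta}.
\label{eq:projection}
\end{equation}
Thus $Q_i(\xi)\le2Q_i(P_i\xi)+h_i^2/\beta\le2u_i^2/\beta$, which is (b). In the other direction, \eqref{eq:projection} gives $u_i^2\le2h_i^2+2\beta Q_i(\xi)$. Multiply by $\rho_i$ and sum. We have $\sum_i\rho_ih_i^2\le\sum_i\mu_i^2\le\norm\xi^2$, so the column bound in \eqref{eq:transfer} yields
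\[
\sum_i\rho_iu_i^2\le2\norm\xi^2+2\beta\kappa\Lambda\sum_j\rho_ju_j^2 .
\]
Since $2\beta\kappa\Lambda\le1/4$, this proves (c).
\end{proof}

We split $U_i$ into the part that agent $i$ can influence and the rest. Let $a_i=\sqrt{U_i(k_i)}\le\theta$ and put
\[
f_i(\xi)=U_i(\xi,k_i)/a_i,\qquad b_i(\xi)=\sqrt{U_i(\xi)-f_i(\xi)^2},
\]
with $f_i=0$ if $a_i=0$. In both cases $a_if_i(\xi)=U_i(\xi,k_i)$, and
\begin{equation}
f_i(\xi+\Delta k_i)=f_i(\xi)+a_i\Delta,\qquad b_i(\xi+\Delta k_i)=b_i(\xi).
\label{eq:own-report}
\end{equation}
Let $\tilde\ell_i(x)=\ell_i(x/\sqrt{w_i})$ be the agent's loss in weighted units. The mechanism will give a truthful agent the expected loss
\begin{equation}
g_i(\xi)=\tfrac12\tilde\ell_i\bigl(f_i(\xi)+b_i(\xi)\bigr)+\tfrac12\tilde\ell_i\bigl(f_i(\xi)-b_i(\xi)\bigr).
\label{eq:target}
\end{equation}

\subsection{Realizing the prescribed losses}
\label{sec:lottery}

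Consider one agent. With probability $\theta$, the agent absorbs and receives a residual $Y$ determined by the others. Otherwise, we may choose the residual $V$ freely, subject to its mean. The next lemma shows that this freedom suffices to enforce all of the agent's incentive constraints. It is the only step that uses the definition of the mean gap.

\begin{lemma}[One agent]
\label{lem:one-agent}
Let $\ell\in\cL_q(K)$ have $\gamma_q(\ell)\ge\gamma$. Let $u=\sqrt{f^2+b^2}$, $0\le a\le\theta$, and $|\mu-af|\le\theta\gamma u/2$, and put
\[
g(\Delta)=\tfrac12\ell(f+b+a\Delta)+\tfrac12\ell(f-b+a\Delta).
\]
There is a finite set $\Omega\subset\R$ with the following property. For every random variable $Y$ with $\E Y=\mu$ and $\norm Y_q\le u$, there is an $\Omega$-valued random variable $V$ with $\E V=\mu$, $\norm V_q\le3u$, and
\begin{equation}
\theta\,\E\ell(Y+\Delta)+(1-\theta)\,\E\ell(V+\Delta)\ge g(\Delta)\quad\text{for all }\Delta,
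\quad\text{with equality at }\Delta=0.
\label{eq:support}
\end{equation}
\end{lemma}

\begin{proof}
If $u=0$, then $Y=0$, and $V=0$ works because $\ell(\Delta)\ge\ell(a\Delta)$. Suppose $u>0$.

The symmetric convex set $\cC_u$ contains $(\gamma u/2,0)$ and $(u,\ell'(u))$, so the origin is an interior point. As $\cC_u$ is bounded, $\frac12\cC_u$ lies in the convex hull of finitely many points of $\cC_u$. Represent each of these by a finitely supported marked variable. Let $\Omega$ consist of the values of these variables together with $f\pm b$, $\pm3u$, and $0$.

Given $Y$, choose a mark $\zeta_Y$. Both $-(\mu,\E\zeta_Y)$ and $((\mu-af)/\theta,0)$ lie in $\cC_u$, so one quarter of their sum lies in $\frac12\cC_u$. Hence there is an $\Omega$-valued $T$ with $\norm T_q\le u$ and a mark $\zeta_T$ such that
\begin{equation}
4\theta\,\E T=(1-\theta)\mu-af,\qquad4\theta\,\E\zeta_T=-\theta\,\E\zeta_Y .
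\label{eq:cancel}
\end{equation}
For a number $s\in[0,1/2]$ chosen below, let $(1-\theta)$ times the law of $V$ be the sum of four measures:
\begin{enumerate}
\item[(i)] mass $a/2$ at each of $f+b$ and $f-b$;
\item[(ii)] $4\theta$ times the law of $T$;
\item[(iii)] mass $s/2$ at each of $3u$ and $-3u$;
\item[(iv)] the remaining mass $1-5\theta-a-s\ge0$ at $0$.
\end{enumerate}
Then $\norm V_q\le3u$, and the first equation in \eqref{eq:cancel} gives $\E V=\mu$. Let $F(\Delta)$ be the left-hand side of \eqref{eq:support}.

\textbf{The value at zero.} Since $u\le|f|+|b|\le3u/2$, we have
\[
\ell(u)/2\le g(0)\le\ell(3u/2)\le\ell(3u)/2 .
\]
For $s=0$, inequality \eqref{eq:value} gives $F(0)\le10K\theta\ell(u)+ag(0)\le21K\theta g(0)\le g(0)$. For $s=1/2$, we have $F(0)\ge\ell(3u)/2\ge g(0)$. Choose $s$ so that $F(0)=g(0)$.

\textbf{Deviations.} The contributions of $Y$ and (ii) to $F$ sum to a convex function of $\Delta$. By \eqref{eq:cancel}, this function has subgradient zero at $\Delta=0$, so it is minimized there. The contributions of (iii) and (iv) are even and convex, so they are also minimized at zero. Only (i) remains, and
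\[
F(\Delta)-F(0)\ge\frac a2\sum_\pm\bigl[\ell(f\pm b+\Delta)-\ell(f\pm b)\bigr]\ge g(\Delta)-g(0).
\]
The last step is the convexity inequality $\ell(x+a\Delta)-\ell(x)\le a[\ell(x+\Delta)-\ell(x)]$.
\end{proof}

The law chosen for one agent changes what the others must absorb. A fixed-point argument makes these choices consistent.

\begin{lemma}[A lottery for each profile]
\label{lem:lottery}
For every $\xi\in\cV$, there is a finitely supported random pair $(\eps,\eps_0)$ that always resolves $\xi$, has $\E\norm{\eps_0}^2\le37\Lambda\norm\xi^2$, and satisfies, for every $i\in S$,
\begin{equation}
\E\,\tilde\ell_i(\eps_i+\Delta)\ge g_i(\xi+\Delta k_i)\quad\text{for all }\Delta,
\quad\text{with equality at }\Delta=0.
\label{eq:lottery}
\end{equation}
The lottery can be chosen as a Borel function of $\xi$.
\end{lemma}

\begin{proof}
Take $u_i$ and $\mu_i$ from Lemma~\ref{lem:scales}. By part (a), Lemma~\ref{lem:one-agent} applies to $\tilde\ell_i$, $f_i(\xi)$, $b_i(\xi)$, $a_i$, and $\mu_i$. By \eqref{eq:own-report}, its function $g(\Delta)$ equals $g_i(\xi+\Delta k_i)$. Let $\Omega_i$ be the resulting finite set. Let $\mathcal P_i$ be the set of laws on $\Omega_i$ with mean $\mu_i$ and $q$-norm at most $3u_i$. This set is compact and convex. Taking the constant $Y=\mu_i$ in Lemma~\ref{lem:one-agent} shows that it is nonempty.

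\textbf{The lottery.} Given $\nu\in\prod_i\mathcal P_i$, draw independent $V_i\sim\nu_i$ and, independently, a uniformly random group $G$. Put $\eta=M_G^{-1}\sum_{j\notin G}(\mu_j-V_j)v_j$ and
\[
\eps_j=V_j\quad(j\notin G),\qquad\eps_i=\ip{v_i}{\xi+\eta}\quad(i\in G),\qquad\eps_0=\Phi^\top(\xi+\eta).
\]
This pair resolves $\xi$, because \eqref{eq:frame} gives
\[
\sum_i\eps_iv_i+\Phi\eps_0=\sum_{j\notin G}V_jv_j+M_G(\xi+\eta)=\sum_{j\notin G}\mu_jv_j+M_G\xi=\xi .
\]
Given $G$, the vector $\eta$ is a sum of independent mean-zero terms. By Lemma~\ref{lem:scales}(c),
\[
\E\norm{\eps_0}^2\le\norm\xi^2+\E\norm\eta^2\le\norm\xi^2+9\Lambda\sum_j\rho_ju_j^2\le37\Lambda\norm\xi^2 .
\]

\textbf{Consistent laws.} With probability $1-\theta$, agent $i$ receives $V_i$. With probability $\theta$, the agent receives
\[
Y_i=\mu_i+\sum_jB_{ij}(\mu_j-V_j).
\]
Independent mean-zero variables satisfy $\norm{\sum_jT_j}_q^2\le(q-1)\sum_j\norm{T_j}_q^2$ \citep{rio2009}; for $q=2$ this is additivity of variance. Since $\norm{V_j-\mu_j}_q\le4u_j$, Lemma~\ref{lem:scales}(b) gives
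\[
\norm{Y_i-\mu_i}_q^2\le16q\sum_jB_{ij}^2u_j^2\le u_i^2/4 .
\]
Hence $\E Y_i=\mu_i$ and $\norm{Y_i}_q\le u_i$, whatever $\nu$ is.

Let $\mathcal F_i(\nu)$ be the set of laws in $\mathcal P_i$ for which \eqref{eq:support} holds with $Y=Y_i$. It is convex, and it is nonempty by Lemma~\ref{lem:one-agent}. For each $\Delta$, the quantity $\E\tilde\ell_i(Y_i+\Delta)$ is a polynomial in the finitely many probabilities that make up $\nu$. The correspondence $\nu\mapsto\prod_i\mathcal F_i(\nu)$ therefore has a closed graph. Kakutani's theorem gives a fixed point, and at a fixed point \eqref{eq:support} is exactly \eqref{eq:lottery}.

\textbf{Measurability.} Describe a lottery with $m$ outcomes by its probabilities and outcomes. The pairs consisting of $\xi$ and such a list that meet the conditions of the lemma form a closed subset of a Euclidean space. Write the union of these sets over $m$ as a sequence of compact sets. For each $\xi$, take the first compact set with a nonempty section at $\xi$, and the lexicographically smallest point of that section. This choice is Borel.
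\end{proof}

\paragraph{Mechanism: prescribed losses.}
Draw a flexible sample from the distribution in Lemma~\ref{lem:sample}, independently of the reports. Compute $\xi(y)$, draw $(\eps,\eps_0)$ from the lottery of Lemma~\ref{lem:lottery}, and return $Z=Ay_S-\eps_0/\lambda$.

\begin{theorem}[A dimension-free upper bound]
\label{thm:upper}
Suppose each agent $i$ has a loss $\ell_i\in\cL_q(K)$ and that $\gamma=\min_i\gamma_q(\ell_i)>0$. For every design, the mechanism is SPIE and has ratio at most $C_{q,K}\,\gamma^{-2}$, where $C_{q,K}$ depends only on $q$ and $K$.
\end{theorem}

\begin{proof}
Condition on the sample. Reports of agents outside $S$ are not used. Suppose the reported profile is $y$ and that agent $i\in S$ has true label $y_i+\Delta/\sqrt{w_i}$. By \eqref{eq:output}, the agent's expected loss is $\E\tilde\ell_i(\eps_i+\Delta)$, which is at least $g_i(\xi(y)+\Delta k_i)$ by \eqref{eq:lottery}. A truthful report would have produced the vector $\xi(y)+\Delta k_i$. By the equality in \eqref{eq:lottery} at that vector, it would have given expected loss exactly $g_i(\xi(y)+\Delta k_i)$. So the mechanism is SPIE.

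For accuracy, let $r=y-Hy$. Then $Z-Hy=Ar_S-\eps_0/\lambda$. Moreover, $\xi(y)=\xi(r)$ has squared norm at most $\norm{W^{1/2}r_S}^2+\norm{Ar_S}^2$. Orthogonality and Lemmas~\ref{lem:lottery} and~\ref{lem:sample} give
\begin{align*}
\E\norm{Z-y}^2&\le\norm r^2+2\,\E\norm{Ar_S}^2+74\Lambda\lambda^{-2}\,\E\norm{\xi(r)}^2\\
&\le\bigl(1+76\Lambda\cdot6000\,\kappa^{-4}\gamma^{-2}\bigr)\OPT(y).\qedhere
\end{align*}
\end{proof}

The lottery need not vary continuously with the reports. Different profiles interact only through the explicit functions $g_i$, which is why the proof needs neither smoothness nor homogeneity of the losses.

\section{A matching lower bound}
\label{sec:lower}

We use the balanced design of \citet{huang2026}, which has $n=d+1$ agents and $L=\ones^\perp$. On this design, an accurate mechanism must assign residuals whose mean is large relative to their size. If that relative mean exceeds the gap, truthfulness forces the agents' losses to grow faster than accuracy permits.

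\begin{theorem}[The mean gap is necessary]
\label{thm:lower}
Let $\ell\in\cL_2(K)$ and $0<\delta\le1/4$. Every SPIE mechanism on the balanced design has ratio at least
\[
\min\Bigl\{\frac{\delta^2(d+1)}{4K},\ \frac{(1-3\delta)^2}{\gamma(\ell)^2}\Bigr\},
\]
where the second term is infinite if $\gamma(\ell)=0$.
\end{theorem}

\begin{proof}
Suppose the ratio $c$ is smaller than the second term. Then some $u>0$ has $\gamma_0:=\gamma_2(\ell;u)\le(1-3\delta)/\sqrt c$.

\textbf{Bias forces a positive slope.} We claim that every $(x,z)\in\cC_u$ with $x>\gamma_0u$ satisfies
\begin{equation}
z\ge\tfrac12(x/u-\gamma_0)\,\ell'(u).
\label{eq:positive-slope}
\end{equation}
Note that $x\le u$. If $z\le0$, the segment from $(x,z)$ to $(u,\ell'(u))$ would meet the horizontal axis at a point with first coordinate at least $x$. This contradicts the definition of $\gamma_0$, so $z>0$. The segment from $(x,z)$ to $(-u,-\ell'(u))$ then meets that axis at
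\[
\frac{x\ell'(u)-zu}{\ell'(u)+z}\le\gamma_0u .
\]
Rearranging and using $\gamma_0\le1$ proves \eqref{eq:positive-slope}.

\textbf{Incentives at one profile.} Put $t=nu/\sqrt c$ and $h=\delta t/n$. Write $r(y)=y-Z(y)$ and $C_i(y)=\E\ell(r_i(y))$, and let $I$ be an independent uniformly random agent. If $\sum_iy_i=s\in[0,t]$, then $\sum_ir_i(y)=s$ and $\OPT(y)=s^2/n$. Hence $\E r_I=s/n$ and $\E r_I^2\le cs^2/n^2\le u^2$. By \eqref{eq:value},
\begin{equation}
\sum_iC_i(y)\le2Kn\,\ell(u).
\label{eq:loss-cap}
\end{equation}

Now let $s\in[(1-\delta)t,t]$ and $T=r_I-h$. Since $0<h\le2s/n$, we have $\E T^2\le\E r_I^2\le u^2$. Also $\E T\ge(1-2\delta)u/\sqrt c$. Thus \eqref{eq:positive-slope} gives $\E\ell'(T)\ge\delta\ell'(u)/(2\sqrt c)$.

An agent with true label $y_i-h$ cannot gain by reporting $y_i$, so $C_i(y-he_i)\le\E\ell(r_i(y)-h)$. Summing over agents and using convexity gives
\begin{equation}
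\sum_i\bigl[C_i(y)-C_i(y-he_i)\bigr]\ge nh\,\E\ell'(T)\ge\frac{nh\delta\,\ell'(u)}{2\sqrt c}.
\label{eq:increment}
\end{equation}

\textbf{Averaging over translations.} Since $L$ is an abelian group, it has an invariant mean $\mathbb M$. This is a positive, translation-invariant linear functional on the bounded functions on $L$, with $\mathbb M1=1$. For $s\in[0,t]$, define
\[
F(s)=\sum_i\mathbb M\bigl[z\mapsto C_i(z+s\ones/n)\bigr].
\]
By \eqref{eq:loss-cap}, this is well defined and $0\le F(s)\le2Kn\ell(u)$. The profile $z+s\ones/n-he_i$ differs from $z+(s-h)\ones/n$ by the fixed vector $h(\ones/n-e_i)\in L$. Applying $\mathbb M$ to the left-hand side of \eqref{eq:increment} therefore gives exactly $F(s)-F(s-h)$.

Sum over $s=t,t-h,\ldots,t-(n-1)h$. Using $u\ell'(u)\ge\ell(u)$, we obtain
\[
2Kn\,\ell(u)\ge F(t)\ge\frac{n^2h\delta\,\ell'(u)}{2\sqrt c}=\frac{\delta^2n^2u\,\ell'(u)}{2c}\ge\frac{\delta^2n^2\ell(u)}{2c}.
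\]
Hence $c\ge\delta^2n/(4K)$.
\end{proof}

\section{Which losses have a bounded price?}
\label{sec:classification}

Say that $\ell$ has a \emph{quadratic scaling limit} if there are $u_k>0$ with $\ell(u_kx)/\ell(u_k)\to x^2$ for every $x$. We show that this is exactly the case in which the gap vanishes.

We use a two-point estimate. Let $x_1,x_2>0$ and $\zeta_j\in\partial\ell(x_j)$. The variable that takes the values $x_1$ and $-x_2$ with probabilities proportional to $\zeta_2$ and $\zeta_1$ is $\ell$-centered. So are its negative and any mixture of either with an atom at zero. Therefore
\begin{equation}
\gamma_q(\ell;u)\ge\min\Bigl\{1,\frac{u}{\max\{x_1,x_2\}}\Bigr\}^q\cdot
\frac{|x_1\zeta_2-x_2\zeta_1|}{u(\zeta_1+\zeta_2)} .
\label{eq:two-point}
\end{equation}

\begin{lemma}[When the gap vanishes]
\label{lem:zero-gap}
A loss $\ell\in\cL_q(K)$ has $\gamma_q(\ell)=0$ if and only if it has a quadratic scaling limit.
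\end{lemma}

\begin{proof}
For a sequence $u_k>0$, put $\phi_k(x)=\ell(u_kx)/\ell(u_k)$, so that $\gamma_q(\ell;u_k)=\gamma_q(\phi_k;1)$. By \eqref{eq:slope}, the subgradients of $\phi_k$ at $x$ are at most $K2^q(1+|x|^{q-1})$ in absolute value.

Suppose $\phi_k(x)\to x^2$ pointwise. By convexity, the subgradients of $\phi_k$ converge to $2x$ uniformly on bounded intervals. Let $\norm T_q\le1$, and let $\zeta$ be a mark for $T$ under $\phi_k$. For $M\ge1$, the event $|T|>M$ contributes $O(1/M)$ to $\E|\zeta-2T|$, uniformly in $k$ and $T$. Hence $\E\zeta-2\E T\to0$ uniformly over such pairs, and $\gamma_q(\phi_k;1)\to0$.

Conversely, suppose $\gamma_q(\phi_k;1)\to0$. Apply \eqref{eq:two-point} to $\phi_k$ with $u=x_2=1$ and $x_1=x$. It gives $\phi_k'(x)-x\phi_k'(1)\to0$ for each $x>0$. Pass to a subsequence on which $\phi_k'(1)$ converges to some $\alpha$. Dominated convergence gives $\phi_k(x)\to\alpha x^2/2$, and $\phi_k(1)=1$ forces $\alpha=2$.
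\end{proof}

\begin{theorem}[The price of strategyproofness]
\label{thm:main}
For every $K\ge1$ there is a constant $C_K$ such that, for all $\ell\in\cL_2(K)$ and $d\ge1$,
\[
\frac1{64K}\min\{d+1,\gamma(\ell)^{-2}\}\ \le\ R(\ell,d)\ \le\ \min\{d+1,\ C_K\gamma(\ell)^{-2}\}.
\]
If $\ell$ has a quadratic scaling limit, then $R(\ell,d)=\Theta(d)$. Otherwise,
\[
\gamma(\ell)^{-2}\le\sup_dR(\ell,d)\le C_K\gamma(\ell)^{-2}<\infty .
\]
\end{theorem}

\begin{proof}
The upper bound combines Theorem~\ref{thm:upper} with the deterministic bound $d+1$. The lower bound is Theorem~\ref{thm:lower} with $\delta=1/4$. Letting $d\to\infty$ and then $\delta\to0$ in that theorem gives $\sup_dR(\ell,d)\ge\gamma(\ell)^{-2}$. Lemma~\ref{lem:zero-gap} identifies the two cases.
\end{proof}

In particular, no fixed loss in this class has an intermediate price such as $\log d$ or $\sqrt d$. Appendix~\ref{app:examples} estimates the gap for the following losses.

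\begin{corollary}[Examples]
\label{cor:examples}
The following bounds hold with absolute implied constants.
\begin{enumerate}
\item[(a)] For $1\le p<2$, $R(|x|^p,d)=\Theta(\min\{d,(2-p)^{-2}\})$.
\item[(b)] The Huber loss with any threshold, $\log\cosh x$, and $|x|+x^2$ have price $\Theta(d)$.
\item[(c)] For $0<\delta\le1$, the piecewise linear interpolation of $x^2$ at the points $\pm(1+\delta)^k$, $k\in\mathbb Z$, has price $\Theta(\min\{d,\delta^{-2}\})$.
\end{enumerate}
\end{corollary}

\paragraph{How close to squared loss is too close?}
By (a), an exponent below $2$ is as costly as squared loss, up to a constant, exactly when $2-p=O(d^{-1/2})$. The loss in (c) is within a factor $1+\delta^2/4$ of $x^2$ everywhere. Thus arbitrarily small relative changes to squared loss can make the price bounded. On the other hand, (b) shows that rounding the corner of $|x|$ by an arbitrarily short parabolic arc raises the price from below $2$ to $\Theta(d)$.

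\section{Conclusion and Discussion}
\label{sec:discussion}

For symmetric convex losses of at most quadratic growth, a one-dimensional moment problem determines the price of strategyproof linear regression up to a constant. The price is linear in $d$ when the loss has a quadratic scaling limit, and bounded otherwise.

Several questions remain. Our upper-bound constant is very large. The case of absolute loss suggests that $\sup_dR(\ell,d)$ might equal $\gamma(\ell)^{-2}$ exactly, but we have not proved this. For faster-growing losses we have only the upper bound. There, rare large errors can raise an agent's loss at little cost in squared error, so \eqref{eq:loss-cap} fails.

Our mechanism also requires the losses to be known and every vector in $\col(X)$ to be an allowed prediction. Finally, we make no claim about running time. Kadison--Singer signings can now be computed efficiently \citep{ezeunala2026}, but our sampling and fixed-point steps are existence arguments.

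\subsection*{AI use statement}
This manuscript and its proofs were produced by an AI system. They have not been independently refereed.

\appendix

\section{Construction of flexible samples}
\label{app:sample}

We prove Lemma~\ref{lem:sample}, for any $\kappa\in(0,1)$. Fix a positive semidefinite $n\times n$ matrix $C$ with $\tr C=1$. We first construct one flexible sample with
\begin{equation}
\tr(AC_SA^\top)+\sum_{i\in S}w_iC_{ii}<6000\,\kappa^{-3},
\label{eq:one-covariance}
\end{equation}
and then apply minimax. Put
\[
c_i=C_{ii}+1/n,\qquad\Sigma=C+\diag(c),\qquad\kappa_0=\kappa^2/128,\qquad\tau=5/\kappa_0 .
\]
Then $\Sigma$ is positive definite, $\sum_ic_i=2$, $\tr\Sigma=3$, and $\Sigma_{ii}\le2c_i$.

\subsection{Choosing the agents}

Equip $L^\perp$ with the inner product $\ip ab_\Sigma=a^\top\Sigma b$. Let $\pi_i\in L^\perp$ represent the $i$-th coordinate, so that $a_i=\ip a{\pi_i}_\Sigma$ for $a\in L^\perp$. Choose $O\subseteq[n]$ to maximize
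\[
\det\bigl(\ip{\pi_j}{\pi_{j'}}_\Sigma\bigr)_{j,j'\in O}\cdot\prod_{j\in O}\frac{c_j}{\kappa_0},
\]
and let $S=[n]\setminus O$. The empty set has value $1$, so the maximum is positive.

Adding an index multiplies a Gram determinant by the squared distance from the new vector to the span of the old ones. Maximality therefore has two consequences.

First, for $i\in S$, the squared $\Sigma$-distance from $\pi_i$ to the span of $\{\pi_j:j\in O\}$ is at most $\kappa_0/c_i$. Every $a\in L^\perp$ with $a_O=0$ is $\Sigma$-orthogonal to that span. Hence
\begin{equation}
a_i^2\le\frac{\kappa_0}{c_i}\,a^\top\Sigma a\qquad(i\in S,\ a\in L^\perp,\ a_O=0).
\label{eq:insider}
\end{equation}

Second, for $j\in O$, the component of $\pi_j$ that is $\Sigma$-orthogonal to the other vectors indexed by $O$ has squared norm at least $\kappa_0/c_j$. Divide this component by its squared norm. We obtain $a^{(j)}\in L^\perp$ with
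\begin{equation}
a^{(j)}_j=1,\qquad a^{(j)}_{O\setminus\{j\}}=0,\qquad(a^{(j)})^\top\Sigma a^{(j)}\le c_j/\kappa_0 .
\label{eq:outsider}
\end{equation}

\subsection{The preliminary fit}

By \eqref{eq:outsider}, the vector $y-\sum_{j\in O}\ip{a^{(j)}}{y}e_j$ depends only on $y_S$. Call it $A_0y_S$. Since each $a^{(j)}$ lies in $L^\perp$, we have $A_0z_S=z$ for $z\in L$. Taking a mean-zero random $y$ with covariance $\Sigma$ gives
\[
\tr(A_0\Sigma_SA_0^\top)\le2\tr\Sigma+2\sum_{j\in O}c_j/\kappa_0\le6+4/\kappa_0\le\tau .
\]

The vectors in $L^\perp$ supported on $S$ form the orthogonal complement of $L_S=\{z_S:z\in L\}$ in $\R^S$. Let the rows of $\Gamma$ be a $\Sigma_S$-orthonormal basis of this complement; $\Gamma$ may have no rows. Then $\ker\Gamma=L_S$ and $\Gamma\Sigma_S\Gamma^\top=I$. Moreover, \eqref{eq:insider} gives $\norm{\Gamma e_i}^2\le\kappa_0/c_i$.

The matrix $\Pi=I-\Sigma_S\Gamma^\top\Gamma$ is a projection onto $L_S$, and
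\begin{equation}
\Sigma_S=\Pi\Sigma_S\Pi^\top+\Sigma_S\Gamma^\top\Gamma\Sigma_S .
\label{eq:covariance-split}
\end{equation}
Both summands are positive semidefinite. Set $A=A_0\Pi$. This map takes values in $L$, satisfies $Az_S=z$ on $L$, and has $(Ax)_S=\Pi x$. By \eqref{eq:covariance-split},
\begin{equation}
\tr(AC_SA^\top)+\sum_{i\in S}c_i\norm{Ae_i}^2=\tr(A\Sigma_SA^\top)\le\tau .
\label{eq:pilot-cost}
\end{equation}

\subsection{Choosing the weights}

For positive weights $w$, put $\Psi(w)=\sum_{i\in S}c_iw_i$ and $P=(W^{-1}+H_S)^{-1}$. The ridge regression formula gives
\[
x^\top Px=\min_{z\in L}\ \norm{W^{1/2}(x-z_S)}^2+\norm z^2 .
\]
Condition \eqref{eq:flexible} is thus the statement that $P_{ii}\le\kappa w_i$ for all $i\in S$. The formula also shows that $P$ is nondecreasing in $w$ and that $z_S^\top Pz_S\le\norm z^2$ for $z\in L$. Since $W^{-1}\preceq P^{-1}$, we have $PW^{-1}P\preceq P\preceq W$.

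\paragraph{An average bound for arbitrary weights.}
Write $e_i=\Pi e_i+\Sigma_S\Gamma^\top\Gamma e_i$, and recall that $\Pi e_i=(Ae_i)_S$. Cauchy--Schwarz and \eqref{eq:covariance-split} give
\begin{align*}
P_{ii}&=e_i^\top P\,\Pi e_i+\ip{\Gamma\Sigma_SPe_i}{\Gamma e_i}\\
&\le\tfrac12P_{ii}+\tfrac12\norm{Ae_i}^2+\sqrt{(P\Sigma_SP)_{ii}\,\kappa_0/c_i}.
\end{align*}
Furthermore,
\[
\sum_{i\in S}\frac{(P\Sigma_SP)_{ii}}{w_i}=\tr(\Sigma_SPW^{-1}P)\le\tr(\Sigma_SW)\le2\Psi(w).
\]
Multiply the first inequality by $2c_i$ and sum. Applying \eqref{eq:pilot-cost} and Cauchy--Schwarz again yields
\begin{equation}
\sum_{i\in S}c_iP_{ii}\le\tau+2\sqrt{\kappa_0\Psi(w)}\sqrt{2\Psi(w)}=\tau+\frac\kappa4\Psi(w).
\label{eq:average-leverage}
\end{equation}

\paragraph{From the average to every agent.}
Start with $w_i^0=1+\norm{Ae_i}^2$, so that $\Psi(w^0)\le2+\tau$. While some $i$ has $P_{ii}>\kappa w_i$, double $w_i$. Since $P$ never decreases, every agent whose weight has ever been doubled satisfies $P_{ii}>\kappa w_i/2$ from then on. At every stage, \eqref{eq:average-leverage} therefore gives
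\[
\frac\kappa2\bigl(\Psi(w)-\Psi(w^0)\bigr)\le\sum_{i\in S}c_iP_{ii}\le\tau+\frac\kappa4\Psi(w).
\]
Thus $\Psi(w)\le2\Psi(w^0)+4\tau/\kappa\le7\tau/\kappa$ throughout. Each doubling raises $\Psi$ by at least $1/n$, so the procedure stops.

The final triple $(S,w,A)$ is a flexible sample. Since $C_{ii}\le c_i$, the left-hand side of \eqref{eq:one-covariance} is at most $\tau+7\tau/\kappa\le5120\,\kappa^{-3}$.

\subsection{Completing the proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The positive semidefinite matrices of trace one form a compact convex set. For a fixed flexible sample, the left-hand side of \eqref{eq:one-covariance} is linear in $C$, so the inequality defines a relatively open subset. We have shown that these subsets cover the whole set, and hence finitely many of them do.

By the minimax theorem, one distribution over the corresponding samples makes the expected left-hand side at most $6000\,\kappa^{-3}$ for every $C$. For $r\ne0$, take $C=rr^\top/\norm r^2$.
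\end{proof}

\section{The mean gap of particular losses}
\label{app:examples}

We prove Corollary~\ref{cor:examples}. In each case it suffices to check the growth condition, estimate the gap, and apply Theorem~\ref{thm:main}.

\paragraph{Power losses.}
Let $1\le p<2$, so that $|x|^p\in\cL_2(1)$. By homogeneity, we may take $u=1$. With $x_1=1$ and $x_2=1/2$, inequality \eqref{eq:two-point} gives
\[
\gamma\ge\frac{2^{1-p}-1/2}{1+2^{1-p}}\ge\frac{2^{2-p}-1}4\ge\frac{2-p}6 .
\]
For the upper bound, first let $p>1$ and put $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$. For $x\ge1$,
\[
x-\psi(x)=x(1-x^{p-2})\le(2-p)x\log x\le(2-p)x^2 .
\]
For $-1\le x\le0$, concavity gives $|x|^{p-1}\le(p-1)|x|+2-p$, so $x-\psi(x)\le2-p$. Everywhere else, $x-\psi(x)\le0$. A centered $T$ has $\E\psi(T)=0$, so $\E T\le(2-p)(1+\E T^2)$. Therefore $\gamma\le2(2-p)$.

For $p=1$, a centered $T$ is positive with probability at most $1/2$, so $\E T\le\norm T_2/\sqrt2$. Equality holds when $T$ is uniform on $\{0,\sqrt2\}$. Hence $\gamma^{-2}=2$.

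\paragraph{Losses with a quadratic scaling limit.}
For each loss in (b), $\ell(x)/x^2$ is nonincreasing on $x>0$, so $\ell\in\cL_2(1)$. The Huber loss and $\log\cosh x$ have quadratic scaling limits as $u_k\to0$. The loss $|x|+x^2$ has one as $u_k\to\infty$.

\paragraph{Interpolated squared loss.}
The loss in (c) satisfies $x^2\le\ell(x)\le(1+\delta^2/4)x^2$, so it lies in $\cL_2(2)$. Its slope between consecutive knots $t$ and $(1+\delta)t$ is $(2+\delta)t$. Every subgradient at $x$ is therefore within $\delta|x|$ of $2x$. For a centered $T$, this gives $2\E T\le\delta\E|T|$, and so $\gamma\le\delta/2$.

Conversely, each interval $[u/2,u]$ contains a knot $t$, at which the two one-sided slopes have ratio $1+\delta$. Apply \eqref{eq:two-point} with $x_1=x_2=t$ and these two slopes. It gives
\[
\gamma_2(\ell;u)\ge\frac tu\cdot\frac\delta{2+\delta}\ge\frac\delta6 .
\]

\end{document}
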